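# The Sharp Last-Iterate Rate of Real and Complex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Descent (SGD) is usually run with a constant step size and stopped at its last iterate. Alpay and Battaglia proved that complex SGD on convex $L$-smooth losses has error $O(D^2/(\eta T)+\eta\sigma^2)$, provided that the iterates are averaged and $\eta<1/(4L)$. Here $D$ is the initial distance to a minimizer and $\sigma^2$ is the gradient variance there. We determine the worst-case error of the last iterate. For every fixed value of $\eta L$ in $(0,2)$, with real or complex parameters, it is of exact order

$$\Big(\frac{D^2}{\eta T}+\eta\sigma^2\Big)\frac{\log^3T}{\log\log T}.$$

The upper bound improves the factor $\log^3T$ of Schliserman and Koren. The lower bound answers their question of whether logarithmic factors are necessary, and it holds even when $\sigma=0$. We also find the exact rate when the constant step size is tuned to the horizon.

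## 1. Introduction

Many learning problems, including regression in complex reproducing kernel Hilbert spaces, ask for the minimum of an expected loss over complex parameters. Alpay and Battaglia [1] analyze SGD with the Wirtinger gradient in this setting. Without strong convexity, their bound on the objective concerns an average of the iterates and requires a small step size. This leaves out the point the algorithm actually ends at, as well as the step size $1/L$ used by projection methods such as random Kaczmarz.

In the real setting, the last iterate has been studied closely. The first bounds that assume finite variance only at the optimum lose a power of $T$ when $\eta L$ is fixed [2, 5]. For quadratic losses with a common minimizer there is no loss at all, and the rate is $O(1/T)$ [3, 10]. For general smooth convex losses, Schliserman and Koren [10] reduced the loss to $\log^3T$. The lower bound they compare with is $\Omega(1/T)$, and their main open problem is whether the logarithms are needed.

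We show that a factor $\log\log T$ can be removed from their bound, and that nothing more can be removed.

## 2. Notation

We write $\langle z,w\rangle=\sum_i z_i\overline{w_i}$ and $\langle z,w\rangle_{\mathbb R}=\operatorname{Re}\langle z,w\rangle$, and use the same symbols in other Hilbert spaces. The complex gradient of $f:\mathbb C^n\to\mathbb R$ is $\nabla f=2\nabla_{\bar z}f$.

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. For real $u$ we put $\hat u=\min(|u|,1)$. We fix a smooth nondecreasing function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## 3. Background

### 3.1. Classical SGD

The following results use the setup of Section 5.1, with $\delta=2-\eta L$. The first is the constant-step case of the first main theorem of [1], which adapts [6].

**Theorem 1 (Averaged iterate [1]).** *If $\eta<1/(4L)$, then*
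$$\mathbb E F\Big(\frac1T\sum_{t<T}z^{(t)}\Big)-F(z_*)\le \frac{D^2}{\eta T}+2\eta\sigma^2 .$$

**Theorem 2 (Last iterate [2, Theorem 2], [10, Theorem 1]).** *If $0<\eta<2/L$ and $T\ge2$, then $\mathbb EF(z^{(T)})-F(z_*)$ is bounded by each of*
$$C\,T^{\eta L/2}\Big(\frac{D^2}{\eta\delta T}+\frac{\eta\sigma^2\log T}{\delta^2}\Big)\qquad\text{and}\qquad C\Big(\frac{D^2}{\eta\delta^3T}+\frac{\eta\sigma^2}{\delta^4}\Big)\log^3T .$$

One logarithm is known to be necessary for nonsmooth objectives [8]. It is also necessary for smooth objectives when the noise distribution may change at every step [7]. Those constructions do not consist of independent, identically distributed smooth losses.

### 3.2. Complex Gradient and Smooth Convex Interpolation

For $z=x+iy$ we have $\nabla f=\nabla_xf+i\nabla_yf$. Thus the complex gradient is the ordinary gradient for the inner product $\langle\cdot,\cdot\rangle_{\mathbb R}$, and dimension-free results pass between the real and complex settings. In particular, a convex $f$ with $L$-Lipschitz gradient satisfies
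$$f(w)\ge f(z)+\langle\nabla f(z),w-z\rangle_{\mathbb R}+\frac1{2L}\|\nabla f(w)-\nabla f(z)\|^2. \tag{1}$$
We will need the converse.

**Theorem 3 (Interpolation [12, Theorem 4]).** *Let $(x_i,g_i,a_i)$ be finitely many triples, with $x_i,g_i$ in a Euclidean space and $a_i\in\mathbb R$. Suppose that for all $i,j$,*
$$a_j\ge a_i+\langle g_i,x_j-x_i\rangle_{\mathbb R}+\frac1{2L}\|g_i-g_j\|^2 .$$
*Then there is a convex $f$ with $L$-Lipschitz gradient such that $f(x_i)=a_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

## 4. Contributions

First, Theorem 4 improves the second bound of Theorem 2 by a factor $\log\log T$ and by one power of $\delta$. Its proof uses the coupling and the dyadic comparison of gradient norms from [10]. The new step is to use a coupled point, in place of a past iterate, as the comparator in the suffix argument of Shamir and Zhang [11].

Next, Theorem 5 gives the matching lower bound. This is the main contribution. Recording the samples in separate coordinates of the iterate is a familiar device (see, e.g., [9]), as is defining a hard function through Theorem 3. Our construction uses this record to make identically distributed losses act as if they depended on time.

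Finally, Theorem 6 and Corollary 7 treat step sizes that depend on $T$. They show that the logarithms in the tuned bound of [2], whose removal was left open there, are necessary.

The upper bound is proved in Appendix A, and the lower bounds in Appendices B–D.

## 5. Complex SGD

### 5.1. Problem Setup

Let $F(z)=\mathbb E_{\omega\sim\mathcal D}f(z;\omega)$ on $\mathbb C^n$. From a deterministic $z^{(0)}$, with independent samples $\omega_t\sim\mathcal D$, the algorithm computes
$$z^{(t+1)}=z^{(t)}-\eta\nabla f(z^{(t)};\omega_t).$$

**Assumption 1 (Unbiasedness).** $\mathbb E\nabla f(z;\omega)=\nabla F(z)$ for every $z$.

**Assumption 2 (Convexity and smoothness).** Almost surely, for all $z,w$,
$$0\le f(w;\omega)-f(z;\omega)-\langle\nabla f(z;\omega),w-z\rangle_{\mathbb R}\le\tfrac L2\|w-z\|^2 .$$
Equivalently, $f(\cdot;\omega)$ is convex with $L$-Lipschitz gradient.

**Assumption 3 (Minimizer).** $F$ has a minimizer $z_*$ with $\|z^{(0)}-z_*\|\le D$ and $\mathbb E\|\nabla f(z_*;\omega)\|^2\le\sigma^2$.

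These are the hypotheses used in the proof of Theorem 1. Let $\mathcal R_T(\eta)$ be the supremum of $\mathbb EF(z^{(T)})-F(z_*)$ over all dimensions and all problems satisfying them with the given $L,D,\sigma$.

### 5.2. Complex SGD Results

**Theorem 4 (Last-iterate convergence).** *If $0<\eta<2/L$, $\delta=2-\eta L$ and $T\ge16$, then*
$$\mathcal R_T(\eta)\le C\Big(\frac{D^2}{\eta\delta^2T}+\frac{\eta\sigma^2}{\delta^3}\Big)\frac{\log^3T}{\log\log T}.$$

Both terms have the correct dependence on $T$.

**Theorem 5 (Sharpness).** *For every $\theta\in(0,2)$ there are $c_\theta>0$ and $T_\theta$ with the following property. For all $L>0$, $D,\sigma\ge0$ and $T\ge T_\theta$, the step size $\eta=\theta/L$ satisfies*
$$\mathcal R_T(\eta)\ge c_\theta\Big(\frac{D^2}{\eta T}+\eta\sigma^2\Big)\frac{\log^3T}{\log\log T}.$$

For example, with $\sigma=0$ and $\eta=1/L$, the worst-case error has order $LD^2\log^3T/(T\log\log T)$, while for quadratic losses it is $O(LD^2/T)$.

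The next bound has constants that do not deteriorate as $\eta L\to0$.

**Theorem 6 (Lower bound uniform in the step size).** *There are absolute constants $c,C$ such that, whenever $C/T\le\eta L<2$,*
$$\mathcal R_T(\eta)\ge c\Big[\frac{D^2}{\eta T}+\Big(\frac{LD^2}{T}+\eta\sigma^2\Big)\log(\eta LT)\Big].$$

**Corollary 7 (Best constant step size).** *If $\sigma\le LD$ and $T$ exceeds an absolute constant, then, up to absolute constant factors,*
$$\inf_{\eta>0}\mathcal R_T(\eta)\asymp\frac{LD^2\log T}{T}+\sigma D\sqrt{\frac{\log T}{T}} .$$

The hard problems are finite sums. They depend on $T$ and have very large dimension. We do not determine the rate in fixed dimension, or the exact dependence of the constants on $\theta$.

## Appendix A. Upper Bound Proof

*Proof of Theorem 4.* Put $a_t=\mathbb EF(z^{(t)})-F(z_*)$ and
$$\gamma_t^2=\mathbb E\|\nabla f(z^{(t)};\omega_t)\|^2,\qquad U=\frac{D^2}{\eta\delta T}+\frac{\eta\sigma^2}{\delta^2},\qquad m=\lfloor T/2\rfloor .$$
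Steps 1–3 follow [10], except that we choose the starting time separately for each lag.

**Step 1: averages.** Let $e_t^2=\mathbb E\|\nabla f(z^{(t)};\omega_t)-\nabla f(z_*;\omega_t)\|^2$. By (1), $e_t^2\le2La_t$. Since $\gamma_t\le e_t+\sigma$, Young's inequality gives $\eta\gamma_t^2\le(2-\delta/2)e_t^2/L+6\eta\sigma^2/\delta$. Using (1) again,
$$\mathbb E\|z^{(t+1)}-z_*\|^2-\mathbb E\|z^{(t)}-z_*\|^2\le-2\eta a_t-\frac\eta Le_t^2+\eta^2\gamma_t^2\le-\eta\delta a_t+\frac{6\eta^2\sigma^2}{\delta}.$$
Summing, and using $\eta\gamma_t^2\le8a_t+2\eta\sigma^2$, we get
$$\sum_{t<2T}(a_t+\eta\gamma_t^2)\le CTU. \tag{2}$$

**Step 2: coupling.** If $\omega_t$ is independent of $(y,z^{(t)})$, convexity gives
$$\mathbb E\|z^{(t+1)}-y\|^2\le\mathbb E\|z^{(t)}-y\|^2+2\eta\,\mathbb E[F(y)-F(z^{(t)})]+\eta^2\gamma_t^2. \tag{3}$$
Fix $1\le h\le T$. Taking $y=z^{(s)}$ yields
$$\mathbb E\|z^{(s+h)}-z^{(s)}\|^2\le2\eta ha_s+\eta^2\sum_{t=s}^{s+h-1}\gamma_t^2 .$$
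By (2), the right side has average at most $C\eta Uh$ over $0\le s\le m$. Choose an $s$ for which it is at most this average.

Now run SGD from both $z^{(s)}$ and $z^{(s+h)}$ with common fresh samples. By (1), each step lowers the squared distance between the two runs by at least $\eta\delta/L$ times the squared difference of their gradients. This has two consequences.

- For every $t\ge m$, the laws of $z^{(t)}$ and $z^{(t+h)}$ have a coupling with mean squared distance at most $C\eta Uh$.
- By the triangle inequality in $L^2$, $\sum_{t\ge m}(\gamma_{t+h}-\gamma_t)^2\le CLUh/\delta$.

**Step 3: gradient norms.** Fix $m\le t\le T$, and let $M_i$ be the average of $\gamma_t,\dots,\gamma_{t+2^i-1}$. The second consequence, with $h=2^i\le T$, and Cauchy–Schwarz give $|M_{i+1}-M_i|\le C\sqrt{LU/\delta}$. When $T/2<2^i\le T$, (2) gives $\eta M_i^2\le CU$. Since $M_0=\gamma_t$,
$$\eta\gamma_t^2\le CU\delta^{-1}\log^2T\qquad(m\le t\le T). \tag{4}$$

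**Step 4: a coupled comparator.** Let $a_k^*=\min\{a_t:T-k<t\le T\}$, and let $1\le k\le h\le m$. Choose $s\in(T-h,T]$ with $a_s=a_h^*$. By Step 2 there is a point $y$ with the law of $z^{(s)}$ such that
$$\mathbb E\|z^{(T-k+1)}-y\|^2\le C\eta Uh .$$
We take this pair to be independent of $\omega_{T-k+1},\omega_{T-k+2},\dots$. Sum (3) over $T-k<t\le T$, divide by $2\eta k$, and apply (4):
$$a_k^*\le a_h^*+CU\,\frac hk+CU\delta^{-1}\log^2T .$$

Use this inequality along the sequence $k_i=\min(\lceil\log T\rceil^i,m)$. The sequence reaches $m$ in at most $C\log T/\log\log T$ steps, and each step costs at most $CU\delta^{-1}\log^2T$. Since $a_1^*=a_T$, and $a_m^*\le CU$ by (2), the theorem follows. ∎

## Appendix B. Lower Bound Proofs

We first work with step size $1$ and smoothness $L_0\le1$. Let $\Omega$ be an alphabet of $T^2$ letters. A *word* is a sequence of at most $T$ distinct letters, and represents a history of samples. We write $|w|$ for its length and $w\omega$ for $w$ followed by $\omega$.

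The next proposition prescribes an iterate, a gradient and a value for every word. The case $\varepsilon=1$ gives Theorem 5, and the case $\varepsilon=0$ gives Theorem 6.

**Proposition 8.** *Let $0<L_0\le1$, $N=L_0T$ and $\varepsilon\in\{0,1\}$. Put $\Lambda=\log N$ if $\varepsilon=0$, and $\Lambda=\log^3N/\log\log N$ if $\varepsilon=1$. If $N\ge N_0$, there are numbers $a(w)$ and vectors $x(w)$, $g(w)$, $\xi_t(\omega)$ $(0\le t\le T)$ in a real Hilbert space with the following properties.*

1. *$x(\emptyset)=g(\emptyset)=0$, $a(\emptyset)=0$, and $x(w\omega)=x(w)-g(w)-\xi_{|w|}(\omega)$.*
2. *If $\omega\notin w$, every $\xi_t(\omega)$ is orthogonal to $x(w)$ and $g(w)$. The vectors $\xi_0(\omega)$ are mutually orthogonal and have norm at most $\nu$.*
3. *For all words $w,w'$ and letters $\omega$, the slack*
$$\mathcal S(w,w'):=a(w')-a(w)+\langle g(w),x(w)-x(w')\rangle_{\mathbb R}-\frac{\|g(w)-g(w')\|^2}{2L_0}$$
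*is at least $\|\xi_{|w|}(\omega)-\xi_{|w'|}(\omega)\|^2/(2L_0)$.*
4. *$a(w)\ge c\Lambda$ whenever $|w|=T$.*

*The constants $N_0,\nu,c$ are absolute if $\varepsilon=0$, and depend only on $L_0$ if $\varepsilon=1$.*

The proof is in Appendix D. Only finitely many vectors occur, so we may place them isometrically in some $(\mathbb C^n,\langle\cdot,\cdot\rangle_{\mathbb R})$.

*Proof of Theorems 5 and 6.* We build two problems from the proposition and then rescale them.

**A problem with $D=0$.** For each $\omega\in\Omega$, consider the triples
$$\big(x(w),\ g(w)+\xi_{|w|}(\omega),\ a(w)\big),\qquad \omega\notin w .$$
By properties 2 and 3 and Theorem 3, a convex $L_0$-smooth function $f_\omega$ interpolates them. Add one linear loss $-\sum_\omega\langle\xi_0(\omega),\cdot\rangle_{\mathbb R}$, and sample uniformly from these $T^2+1$ losses. Then
$$F=\frac1{T^2+1}\sum_{\omega\in\Omega}\big(f_\omega-\langle\xi_0(\omega),\cdot\rangle_{\mathbb R}\big).$$
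Each summand is convex, with value and gradient zero at the origin. So each is nonnegative, the origin minimizes $F$, and the gradient variance there is at most $2\nu^2$.

Start SGD at the origin. With probability at least $1-\frac{T(T+1)}{2(T^2+1)}\ge\frac13$, the first $T$ samples form a word $w$. On this event, property 1 gives $z^{(T)}=x(w)$. Each of the $T^2-T$ letters outside $w$ contributes $a(w)$ to the sum. Hence the expected error is at least $c\Lambda$.

**A problem with $\sigma=0$.** Add one real coordinate. Put $q=\nu/\sqrt N$ and $y_t=q(3T-t)$, so that $qy_t\ge2\nu^2/L_0$. For $\omega\notin w$ and $t=|w|$, use the triple
$$X=(x(w),y_t),\qquad G=(g(w)+\xi_t(\omega),q),\qquad V=a(w)+qy_t-\nu^2/L_0 .$$
For each $\omega$, also include the triple $(0,0,0)$. We check the hypothesis of Theorem 3 with constant $2L_0$.

Between two words, the new terms cancel. To compare a word with the origin, let
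$$Z=\frac{\|g(w)\|^2+\|\xi_t(\omega)-\xi_0(\omega)\|^2}{2L_0}.$$
Property 3 for $(\emptyset,w)$ and $(w,\emptyset)$ gives $a(w)\ge Z$ and $\langle g(w),x(w)\rangle_{\mathbb R}\ge a(w)+Z$. Therefore
$$\min\big(V,\ \langle G,X\rangle_{\mathbb R}-V\big)\ge Z+\frac{\nu^2}{L_0}\ge\frac{\|G\|^2}{4L_0},$$
as required.

We obtain $T^2$ convex $2L_0$-smooth losses, all minimized at the origin with value $0$. Sample them uniformly and start at $(0,y_0)$, whose squared norm is $9\nu^2T/L_0$. Since $V\ge a(w)$, the expected error is again at least $c\Lambda$.

**Rescaling.** Take $L_0=\eta L/2$ and replace each loss $f$ by $(\rho^2/\eta)f(\cdot/\rho)$. The new losses are $L$-smooth, and SGD with step size $\eta$ produces $\rho$ times the old iterates. Values are multiplied by $\rho^2/\eta$ and gradients by $\rho/\eta$.

Choose $\rho^2=\eta^2\sigma^2/(2\nu^2)$ in the first problem and $\rho^2=D^2L_0/(9\nu^2T)$ in the second. This gives
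$$\mathcal R_T(\eta)\ge c\,\nu^{-2}\max\big(\eta\sigma^2,\ LD^2/T\big)\,\Lambda .$$
With $\varepsilon=1$, this is Theorem 5.

With $\varepsilon=0$, it gives Theorem 6 when combined with
$$\mathcal R_T(\eta)\ge\frac{LD^2}{4\eta LT+2}. \tag{5}$$
Inequality (5) is the Huber example of [4]. Put $\tau=D/(1+2\eta LT)$, and let $f(x)=Lx^2/2$ for $|x|\le\tau$ and $f(x)=L\tau|x|-L\tau^2/2$ otherwise. Gradient descent from $D$ ends at $\tau(1+\eta LT)$, where $f$ has the stated value. ∎

*Proof of Corollary 7.* For the upper bound, use the first estimate of Theorem 2 with
$$\eta=\min\Big\{\frac1{L\log T},\ \frac{D}{\sigma\sqrt{T\log T}}\Big\}.$$

For the lower bound there are three cases. If $\eta L\ge2$, the loss $L\|z\|^2/2$ gives error at least $LD^2/2$. If $\eta LT\le T^{1/4}$, then (5) gives at least $LD^2T^{-1/4}/6$. Both suffice because $\sigma\le LD$. In the remaining case $\log(\eta LT)\ge\frac14\log T$, and the claim follows from Theorem 6 and the arithmetic–geometric mean inequality. ∎

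## Appendix C. Two Inequalities in Logarithmic Time

The construction measures time by $j=\log(k_0/k)$, where $k$ is roughly the number of steps remaining. For two such times $j,j'$ we always write $u=j-j'$.

Lemma 9 produces a large increase in function value, at the price of a bounded deficit in the slack. Lemma 10 supplies the slack that pays for this deficit.

### C.1. Raising the Function Value

Let $H(y)=\chi(y)(1+e^{-3y/4})$ and
$$Q(j,j')=-\int_0^{(j-1)_+}e^yH'(y)\,[H(y)-H(y-u)]\,dy .$$

**Lemma 9.** *Let $J$ be large and $\varepsilon\in\{0,1\}$. There are a real function $A$ and a smooth curve $P^0$ in a finite-dimensional complex space, both defined on $[0,J+1]$, with the following properties.*

- *$A(0)=0$. Also $A(J)\ge cJ$ if $\varepsilon=0$, and $A(J)\ge cJ^3/\log J$ if $\varepsilon=1$.*
- *$P^0=0$ on $[0,1]$, $\|P^0(j)\|\le C(1+\varepsilon j)$, and the first two derivatives of $P^0$ have norm at most $CJ$.*
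- *For every $\alpha\ge0$ there is $C_\alpha$, independent of $J$, such that for all $j,j'\in[0,J]$,*
$$Q(j,j')+\operatorname{Im}\langle P^0(j),P^0(j')\rangle+A(j')-A(j)\ge\varepsilon\alpha u^2-C_\alpha\hat u^2. \tag{6}$$

*Proof.* **The term $Q$.** We have $|H'(y)|+|H''(y)|\le Ce^{-3y/4}$. Hence
$$\kappa(j)=\int_0^{(j-1)_+}e^yH'(y)^2\,dy$$
is Lipschitz and bounded by a constant $\kappa_\infty$. Put $W(j,j')=Q(j,j')+\int_{j'}^j\kappa$. We claim that
$$W(j,j')\ge\begin{cases}-Cu^2,&|u|\le1,\\ -\kappa_\infty|u|-C,&u\le-1,\\ \tfrac45e^{u/4}-C,&u\ge1.\end{cases} \tag{7}$$

For $|u|\le1$, Taylor's formula gives $Q=-\kappa(j)u+O(u^2)$, which proves the first line. For $u\le2$ we have $|H(y)-H(y-u)|\le Ce^{-3y/4}$, so $|Q|\le C$. This proves the second line, and the third for $u\le2$.

Let $u\ge2$, and note that $j-1\ge u-1$. The interval $[0,1]$ contributes $O(1)$ to $Q$. For $y\ge1$ we have $-e^yH'(y)=\frac34e^{y/4}$. The bracket in the definition of $Q$ is at least $1$ for $1\le y\le u$, and at least $-e^{-3(y-u)/4}$ for $y\ge u$. Thus
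$$Q\ge3e^{(u-1)/4}-\tfrac32e^{u/4}-C\ge\tfrac45e^{u/4}-C,$$
which completes (7).

**Areas.** For a smooth curve $P$, put $A_P(j)=\int_0^j\operatorname{Im}\langle P',P\rangle$ and
$$\operatorname{Ar}_P(j',j)=A_P(j)-A_P(j')-\operatorname{Im}\langle P(j),P(j')\rangle=\int_{j'}^j\!\int_{j'}^y\operatorname{Im}\langle P'(y),P'(r)\rangle\,dr\,dy .$$
For a planar curve, this is twice the signed area between an arc and its chord. It is antisymmetric in $(j',j)$ and additive under direct sums of curves. Since $\operatorname{Im}\langle P'(y),P'(y)\rangle=0$,
$$|\operatorname{Ar}_P(j',j)|\le|u|^3\sup\|P'\|\,\sup\|P''\|, \tag{8}$$
with the suprema taken between $j'$ and $j$.

We will take $A(j)=A_{P^0}(j)-\int_0^j\kappa$. The left side of (6) then equals $W(j,j')-\operatorname{Ar}_{P^0}(j',j)$.

**The case $\varepsilon=0$.** Take $P^0(j)=\sqrt{\kappa_\infty+1}\,\chi(j-1)e^{ij}$. Then $\operatorname{Ar}_{P^0}(j',j)$ is both $(\kappa_\infty+1)u+O(1)$ and $O(|u|^3)$. So (7) gives (6), and $A(J)\ge J-C$.

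**The case $\varepsilon=1$.** The curve $P^0$ is the direct sum of a spiral and several triangular loops.

The spiral is $S(j)=\chi(j-1)\,j\exp(ij^{1/3})$. For $j'\le j$ we claim that
$$|\operatorname{Ar}_S(j',j)|\le Cu^3,\qquad\text{and}\qquad \operatorname{Ar}_S(j',j)\ge cu^{7/3}-Cu^2\quad\text{if }u\ge1. \tag{9}$$

Suppose first that $j'\ge\max(2,j/2)$. On $[j',j]$ we have $|S'|\le Cj^{1/3}$ and $|S''|\le Cj^{-1/3}$, so (8) gives the first bound. Put $\varphi=j^{1/3}-j'^{1/3}\ge u/(3j^{2/3})$. By Jensen's inequality and the arithmetic–geometric mean inequality,
$$A_S(j)-A_S(j')=\int_{j'^{1/3}}^{j^{1/3}}y^6\,dy\ge jj'\varphi .$$
Hence
$$\operatorname{Ar}_S(j',j)\ge jj'(\varphi-\sin\varphi)\ge c\min(u^3,uj^{4/3}),$$
which is at least $cu^{7/3}$ when $u\ge1$.

Otherwise $j\le2u+2$. If $u\le1$, apply (8) on $[0,4]$. If $u\ge1$, then $\operatorname{Ar}_S(j',j)=\frac13\int_{j'}^jy^{4/3}dy+O(u^2)$, and the integral has order $u^{7/3}$. This proves (9).

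For the loops, let $\tau=10\log J+1$ and $y_r=J/2+3\tau r$ for integers $0\le r<\lfloor J/(6\tau)\rfloor$. In its own copy of $\mathbb C$, define
$$\Delta_r(j)=J\big[\chi(j-y_r)+(i-1)\chi(j-y_r-\tau)-i\chi(j-y_r-2\tau)\big].$$
This curve goes once around the triangle $0,J,iJ$, pausing for time $10\log J$ between edges. Thus $A_{\Delta_r}(J)=J^2$, and $0\le\operatorname{Ar}_{\Delta_r}(j',j)\le J^2$ for $j'\le j$.

If $u\le10\log J$, the arc lies in one edge and the area is zero. If $u>10\log J$, then $J^2\le e^{u/5}$, and at most $u$ loops move during $[j',j]$. Therefore
$$0\le\sum_r\operatorname{Ar}_{\Delta_r}(j',j)\le ue^{u/5}\,\mathbf 1_{u>1}\qquad(j'\le j). \tag{10}$$

By (7), (9), (10) and antisymmetry, the left side of (6) is at least
$$\begin{cases}-Cu^2,&|u|\le1,\\ c|u|^{7/3}-Cu^2,&u\le-1,\\ \tfrac45e^{u/4}-ue^{u/5}-Cu^3,&u\ge1.\end{cases}$$
The last two expressions grow faster than $u^2$, so (6) holds for every $\alpha$.

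At most one loop is nonzero at any time, and only when $j\ge J/2$. Hence $\|P^0(j)\|\le3j$. The derivative bounds follow from the formulas. Finally, $A_S\ge0$, so $A(J)\ge J^2\lfloor J/(6\tau)\rfloor-\kappa_\infty J\ge cJ^3/\log J$. ∎

### C.2. A Kernel That Separates Times

For $k,k'\in(0,k_0]$, put $j=\log(k_0/k)$ and $j'=\log(k_0/k')$. Let $M$ be a large absolute constant, fixed in the next proof. For $d\ge0$ define
$$R(k,k',d)=\chi(j-1)\chi(j'-1)\frac{kk'}{k+k'+Md},$$
$$Q_R(k,k',d)=\partial_1R(k,k,0)-\partial_1R(k,k',d),\qquad P^1(j)=\frac{\chi(j-1)e^{2ij}}{\sqrt8}.$$
The fraction in $R$ is homogeneous of degree one, and the $r$-th derivative of the cutoff in $k$ is $O(k_0^{-r})$. So the partial derivatives of order $r=1,2,3$ satisfy
$$|\partial^rR|\le C(k+k')^{1-r}. \tag{11}$$

**Lemma 10.** *If $d\ge|k-k'|/2$, then*
$$Q_R(k,k',d)+\operatorname{Im}\langle P^1(j),P^1(j')\rangle\ge\frac{\hat u^2}{40}-\frac{Cd}{k_0}.$$

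*Proof.* Suppose that $\min(j,j')<2$. Then $|k-k'|\ge ck_0\hat u$, so $\hat u\le Cd/k_0$. The imaginary part is $O(\hat u)$. By (11), $|Q_R|\le C=C\hat u$ if $|u|\ge1$, and $|Q_R|\le C(|k-k'|+d)/k_0$ if $|u|<1$. This proves the claim in this case.

Now let $j,j'\ge2$, and put $y=Md/(k+k'+Md)$. Direct differentiation gives
$$Q_R=\frac{(k-k'+Md)^2}{4(k+k'+Md)^2}+(1-y)^2q(u),\qquad q(u)=\frac{e^u(1-e^u)}{(1+e^u)^2}.$$
Here $|q|\le1$ and $q(u)=-u/4+O(u^2)$. The imaginary part equals $\frac18\sin2u$. For $M\ge50$, the hypothesis on $d$ shows that the first term of $Q_R$ is at least $y^2/5$, and that
$$\frac y{1-y}\ge\frac M2\tanh\frac{|u|}2\ge\frac{M\hat u}5 .$$

If $y\ge0.9$, the sum is at least $0.162-0.01-0.125>1/40$.

If $y<0.9$, then $|u|=\hat u\le50y/M$. Hence
$$\big|(1-y)^2q(u)+\tfrac18\sin2u\big|\le C(u^2+y|u|)\le Cy^2/M,$$
with $C$ independent of $M$. For large $M$, the sum is at least $y^2/10\ge\hat u^2/10$. ∎

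## Appendix D. Proof of Proposition 8

### D.1. Scales and Comparison of Words

Put
$$K=TN^{-1/10},\qquad \ell=TN^{-1/2},\qquad\lambda=1-1/\ell,$$
$$k_t=T+1+K-t,\qquad j_t=\log(k_0/k_t),\qquad J=j_T .$$
Then $J=\frac1{10}\log N+O(1)$ and $\ell\ge N^{1/2}$. Also $k_t\ge K$ for $t\le T+1$, and, for large $N$, $j_t\le1$ for $t\le\ell+1$. Each of the quantities
$$\frac1{L_0\ell},\quad\frac\ell K,\quad\frac{T\ell}{K^2},\quad\frac{T}{L_0K^2},\quad\frac{T^2}{L_0\ell K^2},\quad\frac{T\ell}{L_0K^3} \tag{12}$$
is at most $N^{-3/10}$.

Let $(e_\omega)$ be the standard basis of $\mathbb R^\Omega$. For $w=w_1\cdots w_t$, define
$$p(w)=\sum_{r=1}^t\lambda^{t-r}e_{w_r}.$$
Then $p(w\omega)=\lambda p(w)+e_\omega$ and $\|p(w)\|^2\le\ell$.

Fix two words $w,w'$ of lengths $t,t'$. From now on a prime refers to $w'$, and we write $j=j_t$ and $k=k_t$. Put
$$h=|t-t'|,\qquad\mathcal E=\frac{|w\triangle w'|}T\ge\frac hT,\qquad\mathcal M=\frac{\|p-p'\|^2}{\ell},$$
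where $w\triangle w'$ is the symmetric difference of the sets of letters. Thus $\mathcal E$ compares all the letters, while $\mathcal M$ compares the recent letters and their order.

The construction has three constants $B_0,B_1,B_2\ge1$, chosen at the end. We call a term *negligible* if its absolute value is at most $C'J^2N^{-3/10}(\mathcal E+\mathcal M)$. Here and below, $C'$ may depend on these three constants. We write $X\succeq Y$ if $X\ge Y$ up to a negligible term. Every claim of negligibility below follows from (12), $h\le T\mathcal E$, $L_0\le1$ and $\ell\le K\le T$.

**Lemma 11.** *Let $\zeta:[0,1]\to\mathbb C$ be smooth and vanish on $[0,1/2]$. Applying it entrywise, put $b=\zeta(p)$, $b_+=\zeta(\lambda p)$ and $\beta=b-b_+$. With $C$ depending only on the $C^2$ norm of $\zeta$,*
$$\|b\|^2+\|b_+\|^2\le C\ell,\qquad\|\beta\|^2\le C/\ell,\qquad|\beta_\omega|\le Cp_\omega^2/\ell,$$
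$$\|b-b'\|^2+\|b_+-b_+'\|^2\le C\ell\mathcal M,\qquad\|\beta-\beta'\|^2\le C\mathcal M/\ell .$$
*If $t,t'\ge\ell$, then also*
$$|\langle\beta,b-b'\rangle|\le C\mathcal M,\qquad|\langle b_+,b-b'\rangle|\le C\ell\mathcal M .$$

*Proof.* The functions $\zeta(r)$, $\zeta(\lambda r)$ and $\ell(\zeta(r)-\zeta(\lambda r))$ are $C$-Lipschitz and vanish on $[0,1/2]$. This gives the first five bounds.

Let $\phi$ be either of the last two functions, and put $\Pi(r)=\int_0^r\phi\,d\bar\zeta$. Then
$$\phi(p_\omega)\big(\bar\zeta(p_\omega)-\bar\zeta(p'_\omega)\big)=\Pi(p_\omega)-\Pi(p'_\omega)+O\big((p_\omega-p'_\omega)^2\big).$$
If $t,t'\ge\ell$, the entries of $p$ and of $p'$ that exceed $1/2$ are the same numbers, possibly in different positions. Since $\Pi$ vanishes on $[0,1/2]$, the $\Pi$ terms cancel when we sum over $\omega$. ∎

### D.2. The Five Blocks

The space is an orthogonal sum of five blocks. In each we define $x$, $g$, $a$ and $\xi$, with $a$ and $\xi$ equal to zero unless specified. The total value $a$ and the total slack $\mathcal S$ are sums over the blocks. Properties 1 and 2 of Proposition 8 follow directly from the definitions, so the work is to estimate the slacks $\mathcal S_1,\dots,\mathcal S_5$.

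**Block 1: all letters.** In $\mathbb R^\Omega$, let
$$x=B_2\sum_{r\le t}(1-1/T)^{t-r}e_{w_r},\qquad g=\frac xT,\qquad a=\frac{\|x\|^2}{2T},\qquad\xi_t(\omega)=-B_2e_\omega .$$
Every nonzero entry of $x$ is at least $B_2/e$. Hence
$$\mathcal S_1=\frac{1-1/N}{2T}\|x-x'\|^2\ge\frac{B_2^2}{30}\,\mathcal E. \tag{13}$$

**Block 2: recent letters.** Put $s_t=B_0(\sqrt{B_1}+\varepsilon j_t)$. In $\mathbb R^\Omega$, let
$$x=s_tp,\qquad g=(s_t-\lambda s_{t+1})p,\qquad a=\frac{\|x\|^2}{2\ell},\qquad\xi_t(\omega)=-s_{t+1}e_\omega .$$
Write $s=s_t$ and $\dot s=s_{t+1}-s_t$. Then $0\le\dot s\le C'/K$, $|\dot s-\dot s'|\le C'h/K^2$, and $g=x/\ell-\lambda\dot sp$. So
$$\mathcal S_2=\frac{\|x-x'\|^2}{2\ell}-\lambda\dot s\langle p,x-x'\rangle-\frac{\|g-g'\|^2}{2L_0}.$$

Both $s$ and $\|p\|$ are nondecreasing functions of the length. Therefore
$$\|x-x'\|^2=ss'\|p-p'\|^2+(s-s')(s\|p\|^2-s'\|p'\|^2)\ge ss'\ell\mathcal M .$$
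The rearrangement inequality gives $\langle p,p'\rangle\le\min(\|p\|^2,\|p'\|^2)$, and so $\langle p,p-p'\rangle\le\|p-p'\|^2$. It follows that
$$\langle p,x-x'\rangle=(s-s')\|p\|^2+s'\langle p,p-p'\rangle\le C'\ell h/K+C'J\ell\mathcal M .$$
Finally,
$$\|g-g'\|^2\le2\|x-x'\|^2/\ell^2+C'(\ell\mathcal M/K^2+\ell h/K^3).$$
Since $L_0\ell\ge4$ for large $N$, these estimates give
$$\mathcal S_2\succeq\tfrac14ss'\mathcal M. \tag{14}$$

**Block 3: a deterministic path.** For real $t\in[0,T+1]$, define $m(t)\in L^2([1,\infty))$ by
$$m(t)(y)=\sqrt{k_0}\,e^{-y/2}H(j_t-y).$$
With $A$ from Lemma 9, let
$$x=m(t),\qquad g=m(t)-m(t+1),\qquad a=A(j_t).$$
Since $dj_t/dt=1/k_t$, a change of variables gives
$$\|\partial_tm\|\le CK^{-1/2},\qquad\|\partial_t^2m\|\le CK^{-3/2},\qquad-\langle\partial_tm(t),m(t)-m(t')\rangle=Q(j,j').$$
Thus $\langle g,x-x'\rangle=Q(j,j')+O(h/K^2)$. Also $\|g-g'\|$ is bounded by both $CK^{-1/2}$ and $ChK^{-3/2}$, so $\|g-g'\|^2\le Ch/K^2$. Hence
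$$\mathcal S_3\succeq Q(j,j')+A(j')-A(j). \tag{15}$$

**Block 4: the imaginary parts.** Let $P_t=(P^0(j_t),\sqrt{B_1}P^1(j_t))$ and $\dot P_t=P_{t+1}-P_t$. Then
$$\|P_t\|\le C(\sqrt{B_1}+\varepsilon j_t),\qquad\|\dot P_t\|\le C'J/K,\qquad\|\dot P_t-\dot P_{t'}\|\le C'Jh/K^2 .$$

Apply Lemma 11 with $\zeta(r)=(e^{2\pi i\chi(2r-1)}-1)/\sqrt{2\pi}$. Since $\zeta(1)=0$, we have $b(w\omega)=b_+(w)$. For all words of length at least $\ell$, the number
$$\mu=\langle\beta,b\rangle=\sum_{r\ge0}\big(\zeta(\lambda^r)-\zeta(\lambda^{r+1})\big)\overline{\zeta(\lambda^r)}$$
is the same. As $\ell\to\infty$ it tends to $\int_0^1\bar\zeta\,d\zeta=i$. Multiply $\zeta$ by a factor tending to $1$ so that $\operatorname{Im}\mu=1$ exactly. Since $\|b\|=\|b_+\|$ for these words, $\operatorname{Re}\mu=\frac12\|\beta\|^2=O(1/\ell)$.

In the complex tensor product, viewed as a real space, let
$$x=P_t\otimes b,\qquad g=P_t\otimes b-P_{t+1}\otimes b_+=P_t\otimes\beta-\dot P_t\otimes b_+ .$$
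Writing $x-x'=(P_t-P_{t'})\otimes b+P_{t'}\otimes(b-b')$, we get
$$\begin{aligned}\langle g,x-x'\rangle={}&\mu\langle P_t,P_t-P_{t'}\rangle+\langle P_t,P_{t'}\rangle\langle\beta,b-b'\rangle\\&-\langle\dot P_t,P_t-P_{t'}\rangle\langle b_+,b\rangle-\langle\dot P_t,P_{t'}\rangle\langle b_+,b-b'\rangle .\end{aligned}$$
If $t<\ell$, every term is zero. If $t'<\ell$, the terms containing $b-b'$ are zero, because $P_{t'}=0$. So Lemma 11 applies wherever it is needed.

The first term has real part $\operatorname{Im}\langle P_t,P_{t'}\rangle$, up to an error $C'J^2h/(K\ell)$. The second has modulus at most $C\|P_t\|\|P_{t'}\|\mathcal M$. The last two have moduli at most $C'J^2\ell h/K^2$ and $C'J^2\ell\mathcal M/K$. Lemma 11 also gives
$$\|g-g'\|^2\le C'J^2\Big(\frac h{K\ell}+\frac{\mathcal M}\ell+\frac{\ell h}{K^3}+\frac{\ell\mathcal M}{K^2}\Big),$$
which is negligible even after division by $L_0$. Hence
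$$\mathcal S_4\succeq\operatorname{Im}\langle P_t,P_{t'}\rangle-C\|P_t\|\|P_{t'}\|\mathcal M. \tag{16}$$

**Block 5: the kernel.** Let
$$\Phi(v)=e^{-\|v\|^2}\bigoplus_{r\ge0}\frac{(\sqrt2\,v)^{\otimes r}}{\sqrt{r!}}$$
be the Gaussian feature map on $\mathbb R^\Omega$, so that $\langle\Phi(v),\Phi(v')\rangle=e^{-\|v-v'\|^2}$. Differentiating this kernel shows that the first two derivatives of $\Phi$ have operator norms bounded by an absolute constant.

Define a square-integrable function of $y\in(0,\infty)$ by
$$Y(v,k)(y)=\chi\big(\log(k_0/k)-1\big)\,ke^{-ky}\,\Phi\big(\sqrt{My}\,v\big).$$
Integration in $y$ gives
$$\langle Y(v,k),Y(v',k')\rangle=R(k,k',\|v-v'\|^2),$$
$$\|D_v^{r_1}\partial_k^{r_2}Y\|\le Ck^{(1-r_1)/2-r_2}\qquad(r_1+r_2\le2). \tag{17}$$

Now apply Lemma 11 with $\zeta(r)=\chi(2r-1)$. Let $\mathbf 1_w$ be the indicator vector of the letters of $w$, and put $v=\mathbf 1_w-b$. Since $\zeta(1)=1$, we have $v(w\omega)=v+\beta$. Let
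$$x=\sqrt{B_1}\,Y(v,k),\qquad g=\sqrt{B_1}\,\big(Y(v,k)-Y(v+\beta,k-1)\big).$$

Put $d=\|v-v'\|^2$. By Lemma 11,
$$T\mathcal E/2-C\ell\mathcal M\le d\le2T\mathcal E+C\ell\mathcal M. \tag{18}$$
Also $|\langle\beta,\mathbf 1_w-\mathbf 1_{w'}\rangle|\le\sum_{\omega\in w\setminus w'}Cp_\omega^2/\ell\le C\mathcal M$. Together with Lemma 11, this gives $|\langle\beta,v-v'\rangle|\le C\mathcal M$ when $t,t'\ge\ell$.

With $w$ fixed, define $G(k',d)=R(k,k',d)-R(k-1,k',d+\|\beta\|^2)$. We have $\|v+\beta-v'\|^2=d+\|\beta\|^2+2\langle\beta,v-v'\rangle$, and $\partial_3R$ is bounded. Therefore
$$B_1^{-1}\langle g,x-x'\rangle=G(k,0)-G(k',d)+O(\mathcal M).$$
If $t<\ell$ or $t'<\ell$, this holds with no error, because $R(k-1,k',\cdot)=0$.

By (11), the function $G-\partial_1R(k,\cdot,\cdot)$ is Lipschitz with constant $C(K^{-2}+\|\beta\|^2/K)\le C/(\ell K)$. So $G(k,0)-G(k',d)$ differs from $Q_R(k,k',d)$ by at most $C(h+d)/(\ell K)$, which is negligible by (18).

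Put $\tilde d=\max(d,h/2)$. By (18), $\tilde d-d\le C\ell\mathcal M$. Replacing $d$ by $\tilde d$ therefore changes $Q_R$ by at most $C\ell\mathcal M/K$, which is also negligible.

To compare gradients, write
$$g=\sqrt{B_1}\int_0^1\big(\partial_kY-D_vY\,\beta\big)(v+r\beta,k-r)\,dr .$$
By (17) and $\|\beta\|+\|\beta'\|\le C\ell^{-1/2}$,
$$\|g-g'\|^2\le C'\Big(\|\beta-\beta'\|^2+\frac{d+h^2/K}{\ell K}\Big)\le C'\Big(\frac{\mathcal M}{\ell}+\frac{T^2\mathcal E}{\ell K^2}\Big).$$
This is negligible after division by $L_0$. Hence
$$\mathcal S_5\succeq B_1Q_R(k,k',\tilde d)-CB_1\mathcal M. \tag{19}$$

### D.3. Choice of Constants

Add (13)–(16) and (19), and apply Lemmas 9 and 10. By (18), $\tilde d/k_0$ is at most $2\mathcal E$ plus a negligible term. So there is an absolute constant $C_0\ge1$ such that, for every $\alpha\ge0$,
$$\begin{aligned}\mathcal S\succeq{}&\varepsilon\alpha u^2+\Big(\frac{B_1}{40}-C_\alpha\Big)\hat u^2+\Big(\frac{B_2^2}{30}-C_0B_1\Big)\mathcal E\\&+\Big(\frac{B_0^2}4-C_0\Big)(\sqrt{B_1}+\varepsilon j)(\sqrt{B_1}+\varepsilon j')\,\mathcal M .\end{aligned}$$
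Choose the constants in this order:
$$B_0^2=4(C_0+1),\qquad\alpha=\frac{2\varepsilon B_0^2}{L_0},\qquad B_1=40C_\alpha+1,\qquad B_2^2=30(C_0B_1+1).$$
They are absolute if $\varepsilon=0$, and depend only on $L_0$ if $\varepsilon=1$.

The coefficients of $\mathcal E$ and $\mathcal M$ are now at least $1$. Since $J^2N^{-3/10}\to0$, they absorb all negligible terms once $N\ge N_0$. Thus $\mathcal S\ge2\varepsilon B_0^2u^2/L_0$. On the other hand, $|j_{t+1}-j_{t'+1}|\le2|u|$, so
$$\frac{\|\xi_t(\omega)-\xi_{t'}(\omega)\|^2}{2L_0}=\frac{(s_{t+1}-s_{t'+1})^2}{2L_0}\le\frac{2\varepsilon B_0^2u^2}{L_0}.$$
This proves property 3.

Property 2 holds with $\nu^2=B_2^2+B_0^2(\sqrt{B_1}+1)^2$. The values in Blocks 1 and 2 are nonnegative, so $a(w)\ge A(J)\ge c\Lambda$ when $|w|=T$. This is property 4. ∎
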